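# Static Virtual Cluster Scheduling without a Common Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VC-IDT algorithm of Easwaran, Shin and Lee schedules implicit deadline sporadic tasks optimally from a static table. The table repeats one frame, whose length is the greatest common divisor (GCD) of all $n$ periods. We ask how many periods really need a common divisor. We fix utilizations that fill $m$ processors and allow any static table that reserves time for individual tasks. For integer periods, GCDs of $n-1$ periods at a time suffice to bound the switching rate if and only if $n\ge4$. If all utilizations lie in $[1/q,1-1/q]$ for an integer $q$, then $q+1$ periods at a time suffice, for any $n$ and $m$. Two suffice exactly when the tasks split into pairs of total utilization one. We then allow a spare capacity $\varepsilon\to0$. For almost all real periods, the best common frame switches at rate $\varepsilon^{-(1-1/n)+o(1)}$. The best table has rate $\varepsilon^{-1/2+o(1)}$ if the tasks split into such pairs, and at least $\varepsilon^{-2/3+o(1)}$ otherwise. Tables driven by several clocks attain the exponent $2/3$ for $2m$ tasks with utilizations in $[1/3,2/3]$, for every $m$. All constants may depend on the utilizations.

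## 1 Introduction

A static table decides in advance which tasks may execute at each instant. It does not react to job releases, and it protects every task from overruns of the others. Easwaran et al. [2009] showed that such a table can be optimal for implicit deadline sporadic tasks on a multiprocessor. Their algorithm VC-IDT puts each task in its own virtual cluster, gives all cluster interfaces the period $\gcd(T_1,\dots,T_n)$, and fills this frame by the rule of McNaughton [1959].

As they point out, a small GCD causes many preemptions. Each added task can shrink it further, although a task may share a processor with only a few others. In this paper we ask whether a divisor of *all* the periods is inherent in static scheduling, and if not, how many periods must be divided at once.

**Motivating example.** Consider four tasks of utilization $1/4$ on one processor, with periods $9702$, $9900$, $4900$ and $485100$. The GCD is $2$, so VC-IDT switches tasks twice per time unit. Now let $x,y,z$ be square waves with periods $98$, $99$ and $100$, each equal to $1$ for half of its period and $0$ for the other half. Run

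- task 1 when $(x,y)=(1,0)$,
- task 2 when $(y,z)=(1,0)$,
- task 3 when $(z,x)=(1,0)$,
- task 4 when $x=y=z$.

Exactly one rule applies at any instant. Each task receives a quarter of every window whose length is its period (Section 6.1), and there are fewer than $0.061$ switches per time unit. No wave is used by all four tasks, so no wave has to fit all four periods.

**Contributions.** We make three contributions, each for a fixed utilization vector with sum $m$.

First, we develop multi-clock tables in Section 4. If all utilizations lie in $[1/q,1-1/q]$ for an integer $q$, each clock has to fit at most $q+1$ periods. For $2m$ tasks with utilizations in $[1/3,2/3]$, three periods suffice.

Second, we prove in Section 5 a necessary condition for arbitrary tables, periodic or not. Unless the tasks split into pairs of total utilization one, a table with few switches and little spare capacity forces some three periods to have a nearly common harmonic.

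Third, we combine these results in Section 6. At full utilization, the GCD of all periods can be dispensed with exactly when $n\ge4$. With spare capacity $\varepsilon$ and almost any periods, the optimal switching exponent is either $1/2$ or at least $2/3$. It is exactly $2/3$ for the above class of $2m$ tasks when they do not split into such pairs. The exponent of the best common frame is $1-1/n$.

## 2 Task and table models

### 2.1 Tasks and tables

**Task model.** There are $n$ implicit deadline sporadic tasks and $m\ge1$ identical processors. Task $i$ has period $T_i>0$, utilization $u_i\in(0,1)$ and execution requirement $C_i=u_iT_i$. We assume $\sum_i u_i=m$, so $n>m$. The vector $u$ is *paired* if the tasks can be partitioned into pairs $\{i,j\}$ with $u_i+u_j=1$. The letter $K$ denotes constants that depend only on $u$.

**Definition 1 (Table).** A *table* is a right-continuous function $f:\mathbb R\to\{0,1\}^n$ with $\sum_i f_i\le m$ that changes value finitely often in each bounded interval. Each change is a *switch*. The *rate* of $f$ is the upper limit, as $H\to\infty$, of the number of switches in $[0,H]$ divided by $H$. We call $f$ an *$\varepsilon$-table* if
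$$\int_t^{t+T_i}f_i\ \ge\ (1-\varepsilon)C_i\qquad\text{for all } i \text{ and } t. \tag{1}$$
The infimum of the rates of $\varepsilon$-tables is denoted by $R(\varepsilon)$.

A job may arrive at any time. Hence, for $0\le\varepsilon<1$, condition (1) says precisely that all deadlines are met on processors of speed $1/(1-\varepsilon)$. Every window of length $T_{\max}=\max_iT_i$ must then serve all $n>m$ tasks, so the rate is at least $1/T_{\max}$.

### 2.2 Common divisors and frames

Let $0\le\varepsilon<1$. A real $g>0$ is an *$\varepsilon$-divisor* of a task set $S$ if $\operatorname{dist}(T_i,g\mathbb Z)\le\varepsilon T_i$ for all $i\in S$. So is $g/r$, for every positive integer $r$. Define
$$g_k(\varepsilon)=\min_{|S|=k}\ \bigl(\text{largest }\varepsilon\text{-divisor of }S\bigr).$$
We use $g_k(0)$ only for integer periods, where it is the smallest GCD of $k$ of them. VC-IDT gives $R(0)\le n/g_n(0)$.

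**Definition 2 (GCD order).** The *GCD order* $\kappa(u)$ is the least $k\le n$ for which there is a $K$ with $R(0)\le K/g_k(0)$ for all integer period vectors.

A *frame table* has some period $\Pi$ and serves each task in a single arc modulo $\Pi$. This includes McNaughton's rule with any frame length and any budgets.

**Lemma 1.** *For small $\varepsilon>0$, some frame table is a $K\varepsilon$-table of rate at most $n/g_n(\varepsilon)$. Every frame table that is an $\varepsilon$-table has rate at least $1/g_n(K\varepsilon)$.*

*Proof.* Let task $i$ have an arc of length $v_i\Pi$, and let $r=T_i\bmod\Pi$. Its worst window receives
$$v_iT_i-\min\{v_ir,\ (1-v_i)(\Pi-r)\}.$$
For the first claim take $v=u$ and $\Pi=g_n(\varepsilon)$. For the second, the numbers $v_i-(1-\varepsilon)u_i$ are nonnegative and sum to at most $m\varepsilon$. So (1) gives $\min\{v_i,1-v_i\}\operatorname{dist}(T_i,\Pi\mathbb Z)\le m\varepsilon T_i$, with $v_i$ close to $u_i$. Thus $\Pi\le g_n(K\varepsilon)$, and the rate is at least $1/\Pi$. ∎

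## 3 Related work

**Static reservations.** Slot-based task splitting [Andersson and Bletsas 2008] and NPS-F [Bletsas and Andersson 2011] trade utilization against preemptions by shortening a common slot. They lose a fraction $\varepsilon$ of the capacity with $O(1/\varepsilon)$ slots per shortest period. Wandeler and Thiele [2006] optimize the cycle length of a TDMA schedule. Our tables have no common slot, and our lower bound assumes none. It does assume reservations for individual tasks, as in VC-IDT. It therefore does not constrain schedulers that react to releases, including those that run EDF inside a reservation.

Condition (1) is a continuous form of generalized pinwheel scheduling [Baruah and Lin 1998]. Work on pinwheel scheduling, including the density theorem of Kawamura [2026], mainly concerns feasibility on a given grid of slots. We know of no earlier result that relates the optimal switching rate to the number of periods having a common divisor.

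**Mathematical tools.** Our clocks resemble independent random sources, each seen by a few parties. Wolfe et al. [2019] prove that three parties with pairwise sources cannot generate the uniform distribution in which exactly one of them outputs 1. Theorem 2 is a counterpart for any $n$ and $m$, in a setting where independent sources are not given. The rule in our example is a familiar partition of the cube into subcubes; see Felzenbaum et al. [1993] for related packings.

The proof of Theorem 2 uses the correspondence method of Furstenberg [1977] and the difference operators of periodic decomposition [Laczkovich and Révész 1989]. It also uses a property of phase polynomials in the spirit of Abramov [1962], which we prove in the form needed.

## 4 Multi-clock tables

In this section we give each processor to one task, which lends it to other tasks from time to time. Clocks prevent conflicts between loans. We first show how a lending plan yields a table, and then generate plans.

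### 4.1 From plans to tables

Call $m$ tasks of largest utilization *owners* and the rest *borrowers*. Let $w_i=1-u_i$ for an owner and $w_i=u_i$ for a borrower. The two sides have the same total weight.

**Definition 3 (Lending plan).** A *plan* has *loans* $e$, each a pair consisting of an owner and a borrower, with amounts $p_e>0$ such that $\sum_{e\ni i}p_e=w_i$ for every $i$. It also has *clocks* $s=1,\dots,d$, each with a task set $S_s$ called its *audience*. Each loan has a *region* $A_e\subseteq[0,1)^d$, a finite union of half-open boxes, such that:

1. membership in $A_e$ depends only on coordinates $s$ with $e\subseteq S_s$;
2. loans that share a task have disjoint regions;
3. $\operatorname{vol}(A_e)>p_e$.

The *width* of the plan is $\max\{2,\max_s|S_s|\}$.

A plan depends only on $u$. The following theorem fits it to any periods.

**Theorem 1.** *If $u$ has a plan of width $k$, then $R(K\varepsilon)\le K/g_k(\varepsilon)$ for all periods and $0<\varepsilon<1$. For integer periods this also holds at $\varepsilon=0$.*

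*Proof.* Put $g=g_k(\varepsilon)$, and let $B$ be a large constant depending on the plan. By taking submultiples, choose an $\varepsilon$-divisor $\ell_e\in(g/2,g]$ of each loan $e$, and an $\varepsilon$-divisor $\ell_s\in(B^{-s}g/2,B^{-s}g]$ of each audience $S_s$. For $\xi\in\mathbb R^d$ let
$$a_e(\xi,t)=\mathbf 1_{A_e}\Bigl(\bigl((\xi_s+t)/\ell_s \bmod 1\bigr)_{s\le d}\Bigr).$$
Loan $e$ is *available* at time $t$ if $a_e(0,t)=1$.

We claim that $a_e(\xi,\cdot)$ has integral at least $p_e\ell_e$ over every interval of length $\ell_e$, for every $\xi$. Write $A_e$ as a disjoint union of boxes, and consider one box $\prod_sI_s$ with shortest side $c$. An interval of length $\lambda$ contains at least $\lambda/\ell_s-2$ complete visits of clock $s$ to $I_s$, each of length $|I_s|\ell_s$. Apply this to clock 1, then to clock 2 inside each visit of clock 1, and so on. At every step $\lambda\ge cB\ell_s/2$. The fraction of time spent in the box is therefore at least $(1-4/(cB))^d\prod_s|I_s|$. The claim follows from property 3 when $B$ is large.

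In each interval $[j\ell_e,(j+1)\ell_e)$, let loan $e$ be *active* during its first $p_e\ell_e$ units of available time. A borrower runs when one of its loans is active, and an owner runs when none of its loans is. By property 2, exactly $m$ tasks run at all times. Every $\ell_s$ and $\ell_e$ exceeds $B^{-d}g/2$, so the rate is at most $K/g$.

It remains to check (1). Let $L_e(t)=\int_0^t(\mathbf 1[e\text{ active}]-p_e)$. Then $L_e(t)=\Phi_e(t\bmod\ell_e;\,t,\dots,t)$, where
$$\Phi_e(x;\xi)=\min\Bigl\{\int_{-x}^0a_e(\xi,r)\,dr,\ p_e\ell_e\Bigr\}-p_ex,\qquad 0\le x\le\ell_e .$$
By the claim, $\Phi_e$ vanishes at both $x=0$ and $x=\ell_e$. So it is 1-Lipschitz in $x$ on the circle $\mathbb R/\ell_e\mathbb Z$. It is $\ell_s$-periodic in $\xi_s$. It is also $K$-Lipschitz in $\xi_s$, because clock $s$ crosses box boundaries at most $K$ times in an interval of length $\ell_e$. By property 1, it depends only on clocks whose audience contains $e$.

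Now let $i\in e$. Advancing $t$ by $T_i$ moves each relevant argument of $\Phi_e$ by at most $\varepsilon T_i$ on its circle. Hence $|L_e(t+T_i)-L_e(t)|\le K\varepsilon T_i$. Summing over the loans of task $i$ shows that its service in $[t,t+T_i]$ is within $K\varepsilon T_i$ of $u_iT_i$. ∎

### 4.2 Plan generation

Starting at $0$, lay out intervals of lengths $w_i$ for the owners, end to end in any order. Do the same for the borrowers. Create a loan whenever two intervals overlap in positive length, and let $p_e$ be that length. The resulting *overlap graph* is a forest.

**Lemma 2.** *If the overlap graph has maximum degree $\Delta$, then $u$ has a plan of width at most $\Delta+1$.*

*Proof.* Give each task $i$ a clock whose audience is $i$ and its neighbours. It suffices to find positive *shares* $x_{i,e}$ with
$$\sum_{e\ni i}x_{i,e}\le1,\qquad x_{i,e}\,x_{j,e}>p_e\quad\text{for }e=\{i,j\}. \tag{2}$$
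Indeed, we then give the loans of $i$ disjoint arcs of these lengths on its clock, and let $A_e$ require both arcs of $e$.

Choose $\theta\in(0,1)$ with $u_b\le\theta\le u_o$ for all borrowers $b$ and owners $o$. Put $\beta=\min\{\theta,1-\theta\}$. On one side, the *short* side, all weights are at most $\beta$. On the other, the *long* side, they are at most $1-\beta$. Call an edge *inner* if both of its ends have degree at least two. A task has at most two inner edges, because all its neighbours except the first and the last have intervals contained in its own.

On an edge that is not inner, mark one end of degree one. Give that end share $1$ and the other end share $p_e$. On an inner edge, give the long end $p_e+\beta/2$ and the short end $p_e/(p_e+\beta/2)$. Every product now equals $p_e$.

The shares of an unmarked long task sum to at most $w_i+\beta\le1$. Consider an unmarked short task whose inner edges have total amount $y\le\beta$. By concavity of $p\mapsto p/(p+\beta/2)$, its shares sum to at most
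$$\beta-y+\frac{2y}{y+\beta}=1-\frac{(\beta-y)(1-\beta-y)}{y+\beta}\le1 .$$
On either side, the sum is strictly below $1$ if the task has fewer than two inner edges.

Every component contains such an unmarked task. Raise its shares slightly, and lower its neighbours' shares on the same edges by much less. The products on these edges become larger than $p_e$, and the neighbours' sums drop below $1$. Continuing outward through the tree gives (2). ∎

**Lemma 3.** *The vector $u$ has a plan of width at most*

1. *$2$, if $u$ is paired;*
2. *$q+1$, if all $u_i\in[1/q,1-1/q]$ for an integer $q\ge2$;*
3. *$3$, if $n=2m$ and all $u_i\in[1/3,2/3]$.*

*Proof.* We apply Lemma 2. In case 1, list partners in the same order, so that $\Delta=1$. In case 2, an interval of degree $\Delta\ge2$ has length greater than $(\Delta-2)/q$ and at most $1-1/q$. So $\Delta\le q$.

In case 3, match owners with borrowers arbitrarily, and take $\theta\in[1/3,2/3]$ as above. The differences $w_b-w_o$ of matched tasks sum to zero. They lie in $I=[\theta-2/3,\theta-1/3]$, which contains $0$ and has length $1/3$. Order them by taking a nonnegative difference when the partial sum is at most zero, and a negative one otherwise. All partial sums then stay in $I$. After a cyclic shift that starts at a minimum partial sum, they lie in $[0,1/3]$.

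Let $O_j$ and $B_j$ be the right endpoints of the $j$th owner and borrower intervals in this order. Then $O_j\le B_j\le O_j+1/3\le O_{j+1}$ for $j<m$, and $O_m=B_m$. The endpoints interlace, so $\Delta\le2$. ∎

The next lemma generalizes the motivating example.

**Lemma 4.** *Let $n\ge4$, and let $u$ be neither $(\frac14,\frac14,\frac14,\frac14)$ nor $(\frac34,\frac34,\frac34,\frac34)$. Then $u$ has a plan of width at most $n-1$.*

*Proof.* If $2\le m\le n-2$, then $\Delta\le n-2$ and Lemma 2 applies. Otherwise one side is a single task, the *centre*. It has a loan of amount $w_j$ with each other task $j$, and these amounts total $W<1$.

Let $v_0,\dots,v_3>0$ have sum one and satisfy $v_0^2\ge4v_1v_2v_3$. This inequality holds whenever $v_0$ is the largest of the four, and it is then strict unless all four are equal. Put
$$x=\frac{v_0+2v_1}{2(1-v_2)},\qquad y=1-\frac{v_1}{x},\qquad z=\frac{v_3}{1-x}.$$
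Then $v_1<x<1-v_3$, so $y,z\in(0,1)$. The boxes
$$Q_1=\{\xi_1<x,\ \xi_2\ge y\},\quad Q_2=\{\xi_2<y,\ \xi_3\ge z\},\quad Q_3=\{\xi_3<z,\ \xi_1\ge x\}$$
are disjoint in $[0,1)^3$. The first and third have volumes $v_1$ and $v_3$, and expansion gives
$$x(1-x)\bigl(\operatorname{vol}Q_2-v_2\bigr)=\frac{v_0^2-4v_1v_2v_3}{4(1-v_2)}\ge0 .$$
Shrink $Q_2$ along $\xi_2$ to volume $v_2$, and let $Q_0$ be the rest of the cube. Each coordinate is irrelevant to one of $Q_1,Q_2,Q_3$.

Suppose $n=4$. The number $1-W$ and the three amounts are the entries of $u$ or of $1-u$. They are not all equal, and $1-W$ is the largest. So we can take $v_1,v_2,v_3$ slightly larger than the amounts, and use $Q_1,Q_2,Q_3$ as regions. Each audience has three tasks.

Suppose $n\ge5$. Split the non-centre tasks into four nonempty groups. Let $v_0,\dots,v_3$ be their fractions of $W$, with $v_0$ the largest. Give each group one further clock, whose audience is the group and the centre. Use it to divide the group's set $Q_l$ in proportion to the amounts. Task $j$ gets a region of volume $w_j/W>w_j$, and every audience omits a group. ∎

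**Discussion.** The improved transformation of Easwaran et al. [2009] turns a cluster interface into dedicated processors and one fractional task. Their overhead-free inter-cluster scheduler requires equal interface periods. When the bandwidths fill the platform, Theorem 1 with $\varepsilon=0$ applies to these fractional tasks with unequal integer periods. Each interface still receives its full budget in every window of its own period.

## 5 A necessary condition for arbitrary tables

In this section we show that no table can do with less arithmetic structure than three related periods, unless $u$ is paired. A *harmonic* of task $i$ is a number $a/T_i$ with $a$ a positive integer.

**Theorem 2.** *Let $k=2$, or let $k=3$ and suppose $u$ is not paired. There is a $K=K(u)$ with the following property, for all periods and all $0\le\varepsilon<1$. If an $\varepsilon$-table has finite rate $N$ and $KN\varepsilon T_{\max}\le1$, then some $k$ tasks have harmonics, one each, that are at most $KN$ and differ pairwise by at most $KN\varepsilon$.*

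We first turn a sequence of counterexamples into an exact probabilistic object. We then show that this object forces a pairing.

### 5.1 Passage to a limit

Let $\Gamma$ be the free abelian group on generators $\gamma_{i,s}$, where $1\le i\le n$ and $s\ge1$. Let $\Gamma_i$ be generated by the $\gamma_{i,s}$ with first index $i$, and put $\Gamma_S=\sum_{i\in S}\Gamma_i$. We write $\sigma_a$ for the action of $a\in\Gamma$ on functions, and $\mathrm e(x)=e^{2\pi\sqrt{-1}\,x}$.

**Lemma 5.** *Suppose that no $K$ has the property in Theorem 2. Then there are a probability-preserving action of $\Gamma$ and random variables $X_1,\dots,X_n\in\{0,1\}$ such that:*

- *(a) $\sum_iX_i=m$, and each $X_i$ is $\Gamma_i$-invariant;*
- *(b) $r\Gamma_S$ acts ergodically for every $r\ge1$ and every $S$ with $|S|=k$;*
- *(c) $\mathbb EX_i=u_i$.*

*Proof.* Take a counterexample for each integer $K$; its periods, $f$, $N$ and $\varepsilon$ depend on $K$. Only finitely many harmonics are at most $KN$, so we may assume $\varepsilon>0$. Put $\Lambda=1/(\sqrt K N\varepsilon)$. Since $NT_{\max}\ge1$, we have
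$$\varepsilon\le 1/K,\qquad T_{\max}/\Lambda\le K^{-1/2}.$$
Let $\mathsf M$ be an ultrafilter limit of the averages $H^{-1}\int_0^H dt$ as $H\to\infty$. It is translation invariant.

*Step 1: approximate periodicity.* By (1), $\mathsf Mf_i\ge(1-\varepsilon)u_i$ for all $i$. Hence $\mathsf Mf_i\le u_i+m\varepsilon$ and $\mathsf M(m-\sum_if_i)\le m\varepsilon$. Put $F_i(t)=\int_0^t(f_i-u_i)$ and $D_i(t)=F_i(t+T_i)-F_i(t)$. Then $D_i\ge-\varepsilon T_i$ and $\mathsf MD_i\le m\varepsilon T_i$, so
$$\mathsf M|D_i|\le(m+2)\varepsilon T_i. \tag{3}$$
For $h\in T_i\mathbb Z$ it follows that $\mathsf M|F_i(t+h)-F_i(t)|\le(m+2)\varepsilon|h|$. The mean distance between $f_i(t)$ and its average over $[t,t+w]$ is at most $Nw$. Therefore
$$\mathsf M|f_i(t+h)-f_i(t)|\le\inf_{w>0}\Bigl(2Nw+\frac{2(m+2)\varepsilon|h|}{w}\Bigr)=4\sqrt{(m+2)N\varepsilon|h|}. \tag{4}$$

*Step 2: the limit.* Define a random homomorphism $\lambda:\Gamma\to\mathbb R$. The values $\lambda(\gamma_{i,s})$ are independent, each uniform on the first $\lceil s\Lambda/T_i\rceil$ nonnegative multiples of $T_i$. Thus $0\le\lambda(\gamma_{i,s})\le s\Lambda$.

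A *cylinder function* on the compact space $\Omega=(\{0,1\}^n)^\Gamma$ is a real function of finitely many coordinates. On such functions, the formula
$$\mathbb E_KY=\mathbb E_\lambda\,\mathsf M\,Y\bigl((f(t+\lambda(\gamma)))_{\gamma\in\Gamma}\bigr)$$
defines a shift-invariant probability measure on $\Omega$. Pass to a weak limit along a subsequence $K\to\infty$, with expectation $\mathbb E$. Let $X_i$ be the $i$th bit at $\gamma=0$. Step 1 gives (a), because $N\varepsilon s\Lambda=s/\sqrt K\to0$ for each fixed $s$.

*Step 3: correlations.* Fix $S$ and $r$ as in (b), and put $a_s=r\sum_{i\in S}\gamma_{i,s}$. Let $Y$ be a cylinder function whose coordinates involve only generators with second index at most $s_0$. Given the values of $\lambda$ on these generators, $Y$ becomes a bounded function $y(t)$. It satisfies $\mathsf M|y(t+h)-y(t)|^2\le c_YN|h|$, where $c_Y$ depends only on $Y$.

By Bochner's theorem, $\mathsf M\,y(t+h)y(t)=\int\mathrm e(\nu h)\,d\mu(\nu)$ for a positive measure $\mu$ of mass at most $\|Y\|_\infty^2$. Thus $\int|\mathrm e(\nu h)-1|^2d\mu\le c_YN|h|$. Averaging over $0\le h\le1/(BN)$ gives, for every $B>0$,
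$$\mu\{|\nu|>BN\}\le c_Y/B. \tag{5}$$

Put $\chi_s(\nu)=\mathbb E_\lambda\,\mathrm e(\nu\lambda(a_s))$ and $\delta_i=\operatorname{dist}(r\nu,T_i^{-1}\mathbb Z)$. For $s_0<s<s'$, independence and the geometric sum give
$$\mathbb E_K[\sigma_{a_s}Y\cdot\sigma_{a_{s'}}Y]=\mathbb E_\lambda\int\chi_s\overline{\chi_{s'}}\,d\mu,\qquad |\chi_s(\nu)|\le\frac1{2s\Lambda\delta_i}\quad(i\in S).$$

Consider the range $1/(2rT_{\max})\le|\nu|\le BN$, with $K\ge2rB$. If the point of $T_i^{-1}\mathbb Z$ nearest to $r|\nu|$ is $0$ for some $i\in S$, then $\delta_i\ge1/(2T_{\max})$. Otherwise the $k$ nearest points are harmonics of size at most $2r|\nu|\le KN$. Since we have a counterexample, some $\delta_i$ then exceeds $KN\varepsilon/2$. In both cases $|\chi_s(\nu)|\le K^{-1/2}$.

Below this range we have $\delta_i=r|\nu|$. Let $K\to\infty$ and then $B\to\infty$, using (5). We obtain
$$\bigl|\mathbb E[\sigma_{a_s}Y\cdot\sigma_{a_{s'}}Y]\bigr|\le\limsup_K\ \mathbb E_\lambda\int_{|\nu|<1/(2T_{\max})}\min\Bigl\{1,\frac1{2s\Lambda|\nu|}\Bigr\}d\mu. \tag{6}$$

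*Step 4: ergodicity.* We apply (6) to two kinds of function.

First let $Y=\sigma_\gamma Y'-Y'$, where $Y'$ is a cylinder function and $\gamma$ is a generator. Take $s_0$ large enough for both, and let $\mu'$ be the measure belonging to $Y'$. Then
$$d\mu=|\mathrm e(\nu\lambda(\gamma))-1|^2d\mu'\le4\pi s_0\Lambda|\nu|\,d\mu' .$$
So (6) is at most $2\pi s_0\|Y'\|_\infty^2/s$.

Next let $Y=X_i-u_i$. Averaging $y$ over a window of length $T_i$ gives $D_i/T_i$, whose absolute value is at most one. By (3),
$$\int\Bigl(\frac{\sin\pi\nu T_i}{\pi\nu T_i}\Bigr)^2d\mu=\mathsf M(D_i/T_i)^2\le(m+2)\varepsilon .$$
The integrand is at least $4/\pi^2$ on $|\nu|<1/(2T_{\max})$, so (6) is zero.

For both kinds, $L^{-1}\sum_{s=L+1}^{2L}\sigma_{a_s}Y\to0$ in mean square as $L\to\infty$. Hence $Y$ is orthogonal to every square-integrable $r\Gamma_S$-invariant function. Cylinder functions are dense, so the first kind shows that every such function is $\Gamma$-invariant. The second kind shows that $X_i$ has conditional mean $u_i$ given the $\Gamma$-invariant sets.

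Thus $\Gamma$ and the countably many groups $r\Gamma_S$ have the same invariant sets modulo null sets, and hence the same ergodic decomposition. Almost every ergodic component satisfies (a), (b) and (c). ∎

### 5.2 Structure of the limit

For a function $\phi$ with $|\phi|=1$, write $\partial_a\phi=\sigma_a\phi\cdot\overline\phi$.

**Lemma 6.** *Let $H_1,\dots,H_J$ be subgroups of an abelian group that acts on a probability space and preserves the measure. Suppose $rH_j$ is ergodic for all $r\ge1$ and all $j$. If $\partial_{a_1}\cdots\partial_{a_J}\phi=1$ for all $a_j\in H_j$, then $\phi$ is constant or uniformly distributed on the unit circle.*

*Proof.* We use induction on $J$. For $J=0$ we have $\phi=1$. For $J\ge1$, the induction hypothesis says that $\partial_a\phi$ is constant or uniform for each $a\in H_J$.

We first show that $\mathbb E\phi\ne0$ makes $\phi$ constant. If $\partial_a\phi$ is constant, taking expectations in $\sigma_a\phi=(\partial_a\phi)\phi$ shows that the constant is $1$. Otherwise $\mathbb E\,\partial_a\phi=0$. So distinct $H_J$-translates of $\phi$ are orthogonal. They all have the same nonzero mean, so by Bessel's inequality there are finitely many. Hence $\phi$ is invariant under some $rH_J$, and it is constant.

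Now suppose $\phi$ is not uniform. Then $\mathbb E\phi^r\neq0$ for some $r\ge1$. The previous paragraph applies to $\phi^r$, which is therefore constant. So each $\partial_a\phi$ with $a\in H_J$ takes values among the $r$th roots of unity. It is not uniform, so it is constant. Then $\sigma_{ra}\phi=(\partial_a\phi)^r\phi=\phi$, and $\phi$ is constant. ∎

*Proof of Theorem 2.* Suppose the theorem fails, and take the system of Lemma 5. Let $P_j$ be conditional expectation given the $\Gamma_j$-invariant sets. These projections commute, and by (b) the product of any $k$ distinct ones is $\mathbb E$. Put $x_i=X_i-u_i$. Then $\sum_ix_i=0$ and $P_ix_i=x_i$. No $x_i$ is zero, since $0<u_i<1$.

If $k=2$, applying $P_i$ to $\sum_jx_j=0$ gives $x_i=0$, a contradiction.

Let $k=3$. Since $u$ is not paired, $n\ge3$. The operator $\prod_{j\ne i}(I-P_j)$ annihilates every $x_j$ with $j\ne i$, and hence also $x_i$. Expand it, noting that $P_jP_lx_i=P_jP_lP_ix_i=0$ for distinct $i,j,l$. With $h_j=P_jX_i\in[0,1]$ we get
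$$X_i-u_i=\sum_{j\ne i}(h_j-u_i). \tag{7}$$

Fix $i$ with $u_i\ne1/2$, and fix $j\ne i$. Choose any $a_l\in\Gamma_l$ for $l\ne i,j$, and apply $\prod_{l\ne i,j}(\sigma_{a_l}-I)$ to (7). On the right only the term $h_j$ survives, and the left side becomes integer valued. So $\phi=\mathrm e(h_j)$ satisfies $\bigl(\prod_{l\neq i,j}\partial_{a_l}\bigr)\phi=1$.

The function $\phi$ is measurable with respect to the $(\Gamma_i+\Gamma_j)$-invariant sets. By (b), each $r\Gamma_l$ acts ergodically on this $\sigma$-algebra, so Lemma 6 applies there. If $\phi$ were uniform, then $h_j$ would be uniform on $[0,1]$, contrary to $\mathbb Eh_j=u_i\ne1/2$. Therefore $h_j$ is constant modulo one. As it lies in $[0,1]$, it is either constant or $\{0,1\}$-valued.

By (7), some $h_j$ is not constant, so it is $\{0,1\}$-valued. It is a conditional expectation of $X_i$, so it equals $X_i$. Applying $P_iP_j$ to $\sum_lx_l=0$ gives $P_jx_i+P_ix_j=0$, that is,
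$$P_iX_j=u_i+u_j-X_i .$$
The left side lies in $[0,1]$, and $X_i$ takes both values. Hence $u_i+u_j=1$. Now $P_iX_j$ is $\{0,1\}$-valued, so $X_j=1-X_i$.

This partner $j$ is unique, since a second one would make $X_i$ invariant under three of the groups and thus constant. So the tasks with $u_i\ne1/2$ split into pairs of total utilization one. The number of remaining tasks is even, because $m$ is an integer. Hence $u$ is paired, a contradiction. ∎

## 6 Optimal switching rates

We now combine Theorems 1 and 2, first without and then with spare capacity.

### 6.1 Integer periods at full utilization

**Theorem 3.**

1. *If $u$ is paired, then $\kappa(u)=2$. Otherwise $\kappa(u)\ge3$, and for all integer periods $R(0)\ge1/(KG)$, where $G$ is the largest GCD of three of the periods.*
2. *$\kappa(u)=n$ if and only if $n\le3$.*
3. *If all $u_i\in[1/q,1-1/q]$ for an integer $q\ge2$, then $\kappa(u)\le q+1$. If moreover $q=3$ and $n=2m$, then $\kappa(u)\le3$.*

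*Proof.* At $\varepsilon=0$, Theorem 2 gives a common harmonic $\nu\le KN$ of $k$ tasks. Their periods are multiples of $1/\nu$, so their GCD is at least $1/(KN)$. This proves the bound on $R(0)$.

For $j<n$, choose distinct large primes $p_S$, indexed by the $j$-element task sets, and put
$$T_i=\prod_{S\ni i}p_S. \tag{8}$$
Then $g_j(0)$ is as large as we wish, while any $j+1$ periods have GCD one. Taking $j=1,2$ shows that $\kappa\ge2$ always, and that $\kappa\ge3$ if $u$ is not paired. In particular $\kappa=n$ for $n\le3$.

The upper bounds follow from Theorem 1 and Lemmas 3 and 4, except for the two vectors excluded in Lemma 4.

For $u=(\frac14,\frac14,\frac14,\frac14)$ we use the table of the motivating example. For each wave, take the GCD of the periods of the three tasks that use it. Divide these GCDs by $1$, $2$ or $4$ to obtain wave periods with distinct 2-adic valuations. For any two waves, some shift is then a multiple of one period and an odd multiple of half the other. It preserves the first wave and complements the second. Hence each of their four joint values occupies a quarter of any common period.

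Tasks 1, 2 and 3 therefore get exactly a quarter of every window. So does task 4, whose period is common to all three waves. The rate is at most $24/g_3(0)$. Replacing each $f_i$ by $1-f_i$ handles $(\frac34,\frac34,\frac34,\frac34)$. ∎

The bound $q+1$ is within a factor $O(\log q)$ of the best possible. We show this by an application of Shearer's inequality [Chung et al. 1986]. It states that if each coordinate of a finite random vector lies in exactly $j$ subvectors from a given list, then their entropies sum to at least $j$ times the entropy of the vector.

**Proposition 1.** *If all $u_i=1/q$, then $\kappa(u)\ge1+(q-1)/(2\ln q)$.*

*Proof.* Take the periods (8), their least common multiple $H$, and a $0$-table of rate $N$. Summing (1) over all tasks in an interval of length $H$ shows that equality always holds. So $f_i$ is $T_i$-periodic.

Let $z$ be a uniform integer modulo $H$, and put $X_i=f_i(z)$ and $v_i=\mathbb EX_i$. Then $\sum_iX_i=m$ and $|v_i-u_i|\le N$. We may suppose $N$ is small, so $v_i>0$. The residues $z\bmod p_S$ are independent, and $X_i$ depends only on those with $i\in S$.

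Let $Z_{il}$ list the residues with $i,l\in S$. Put $\rho_{il}=\mathbb E[X_i\mid Z_{il}]/v_i$ and $\psi(x)=x\ln x-x+1$. Then $\mathbb E\psi(\rho_{il})$ is the entropy that $Z_{il}$ loses on conditioning on $X_i=1$. Each residue used by task $i$ occurs in $j-1$ of the lists $Z_{il}$, so Shearer's inequality gives
$$\sum_{l\ne i}\mathbb E\psi(\rho_{il})\le(j-1)\ln(1/v_i).$$

We also have $(1-x)(y-1)\le\psi(x)+\psi(y)$ for $x,y\ge0$. By symmetry and $\psi\ge0$, only $a=1-x\in[0,1]$ needs checking. There Young's inequality gives $a(y-1)\le\psi(y)+e^a-1-a$, and comparing power series gives $e^a-1-a\le\psi(1-a)$.

Since $X_i$ and $X_l$ are independent given $Z_{il}$, and $\sum_iX_i$ has variance zero,
$$\sum_iv_i(1-v_i)=\sum_{i\ne l}v_iv_l\,\mathbb E[(1-\rho_{il})(\rho_{li}-1)]\le2(j-1)\max_l v_l\sum_iv_i\ln\frac1{v_i}.$$
If $j<1+(q-1)/(2\ln q)$, this fails for all $v$ near $u$. Then $N\ge1/K$, however large $g_j(0)$ is. ∎

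### 6.2 Typical periods with spare capacity

Write $\|x\|$ for the distance from $x$ to the nearest integer. Call the periods *typical* if, for any $k\ge2$ distinct tasks $i_1,\dots,i_k$ and any $\delta>0$, there is a $c>0$ such that
$$\max_j\|aT_{i_j}/T_{i_1}\|\ge c\,a^{-1/(k-1)-\delta}\qquad\text{for all integers }a\ge1. \tag{9}$$
Almost all period vectors are typical, by the Borel–Cantelli lemma. Schmidt [1970] proved (9) for algebraic ratios that are linearly independent over $\mathbb Q$ together with $1$. So square roots of distinct primes are an explicit example. In what follows, $u$ and the periods are fixed and $\varepsilon\to0$.

**Lemma 7.** *Let the periods be typical, and let $2\le k\le n$. If $k$ tasks have harmonics that are at most $V$ and differ pairwise by at most $V\varepsilon$, then $V\ge\varepsilon^{-(1-1/k)+o(1)}$. Moreover, $g_k(\varepsilon)=\varepsilon^{1-1/k+o(1)}$.*

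*Proof.* Number the tasks $1,\dots,k$, and let the harmonics be $a_j/T_j$. Then $a_1\le VT_1$ and $\|a_1T_j/T_1\|\le V\varepsilon T_j$. So (9) gives $V\varepsilon\ge c'V^{-1/(k-1)-\delta}$, which is the first claim. An $\varepsilon$-divisor $g$ yields harmonics within $\varepsilon/g$ of $1/g$. Taking $V=2/g$ gives the upper bound on $g_k(\varepsilon)$.

Conversely, for any $k$ tasks and any positive integer $Q$, Dirichlet's theorem gives $1\le a\le Q^{k-1}$ with all $\|aT_j/T_1\|\le1/Q$. By (9), $a=Q^{k-1-o(1)}$. So $g=T_1/a$ satisfies $g\ge T_1Q^{1-k}$ and $\operatorname{dist}(T_j,g\mathbb Z)\le Q^{-k+o(1)}$. Take $Q=\lceil\varepsilon^{-1/k-\delta}\rceil$ with $\delta$ arbitrarily small. ∎

**Theorem 4.** *For typical periods the following hold.*

1. *The least rate of a frame table that is an $\varepsilon$-table is $\varepsilon^{-(1-1/n)+o(1)}$.*
2. *If $u$ is paired, then $R(\varepsilon)=\varepsilon^{-1/2+o(1)}$. Otherwise $R(\varepsilon)\ge\varepsilon^{-2/3+o(1)}$.*
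3. *If $u$ is not paired, $n=2m$ and all $u_i\in[1/3,2/3]$, then $R(\varepsilon)=\varepsilon^{-2/3+o(1)}$.*
4. *If all $u_i\in[1/q,1-1/q]$ for an integer $q\ge2$, then $R(\varepsilon)\le\varepsilon^{-q/(q+1)+o(1)}$.*
5. *If $n\ge4$ and $u$ is not one of the two vectors excluded in Lemma 4, then $R(\varepsilon)\le\varepsilon^{-(1-1/(n-1))+o(1)}$.*

*Proof.* Part 1 follows from Lemmas 1 and 7. By Theorem 1 and Lemma 7, a plan of width $k$ gives $R(\varepsilon)\le\varepsilon^{-(1-1/k)+o(1)}$. Lemmas 3 and 4 then give all the upper bounds.

For the lower bounds, take an $\varepsilon$-table of finite rate $N$ and the constant $K$ of Theorem 2. If $KN\varepsilon T_{\max}>1$, then $N$ is at least of order $1/\varepsilon$. Otherwise apply Theorem 2, and then Lemma 7 with $V=KN$. ∎

**Example.** Take 20 tasks on 10 processors, with unpaired utilizations in $[1/3,2/3]$ and typical periods. The best frame table has rate $\varepsilon^{-19/20+o(1)}$. The multi-clock table has rate $\varepsilon^{-2/3+o(1)}$, and no table has a smaller exponent.

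## 7 Conclusions

For typical periods, a common frame has the optimal switching exponent for two or three tasks. From four tasks on, several clocks do better by a power of the spare capacity. The only possible exceptions are four equal tasks of utilization $1/4$ or $3/4$, which we have settled only at full utilization. When utilizations stay away from zero and one, the number of periods that must share a divisor is bounded independently of the size of the system. It is two for paired tasks and at least three otherwise.

Our results are asymptotic. The constants depend on $u$, and hence on $n$, and the compactness argument gives no explicit constant in Theorem 2. We have not determined the optimal exponent for all utilizations. In particular, it remains open whether light tasks with typical periods can force an exponent above $2/3$. It would also be interesting to know what changes when several tasks share a cluster under EDF.
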